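# A Short Proof of Closed-Loop Stability for Model Reference Adaptive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borghesi, Bosso, and Notarstefano introduced Model Reference Adaptive Reinforcement Learning (MR-ARL) for on-policy data-driven linear quadratic regulation. Their main theorem states that, for a small identifier gain and a rich dither, the closed loop has an optimal attractor that is semiglobally asymptotically stable in the Riccati gain. This article gives a short proof that uses neither singular perturbation theorems nor persistency of excitation estimates. First, a scalar logistic equation bounds the Riccati state, which yields boundedness of all signals. Then, the invariance principle identifies the attractor. We work under the original hypotheses and three conditions on which the original proof also relies: a compact parameter set, a positive definite closed-loop stage cost, and an input matrix of full column rank. The theorem is false without either of the last two. When the state weight is positive definite, the same proof gives global stability for a fixed Riccati gain.

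## I. Introduction

In on-policy data-driven linear quadratic regulation (LQR), a controller learns the optimal gain of an uncertain plant while applying its current estimate. Stability must therefore be established for the plant and the learning dynamics together. Borghesi, Bosso, and Notarstefano [1] addressed this problem with MR-ARL, which combines an identifier, a differential Riccati equation (DRE), and a model reference adaptive controller. This article concerns the proof of their main result, [1, Thm. 2]. We first review that proof and the origin of the tools that replace it.

*On-Policy Data-Driven LQR:* MR-ARL extends the design in [2], and its use of the DRE follows [3]. Discrete-time schemes with closed-loop guarantees include [4], based on recursive learning and policy gradient, and [5], which updates a reference model in epochs. These works analyze different algorithms, and the only proof of [1, Thm. 2] known to us is the original one.

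That proof starts from a reduced-order system in which the Riccati equation is solved instantly. Persistency of excitation (PE) is propagated through the slowly varying reference model [6], the adaptive loop [7], and the identifier. A two-time-scale theorem [8] then gives practical stability of the full system. Finally, a second PE argument and local exponential stability of the DRE give asymptotic stability.

*Riccati Comparison:* The Riccati flow preserves order and contracts Thompson's metric [9]–[11]. Gaubert and Qu obtain convergence rates by evaluating the vector field at scalar multiples of an equilibrium [11, Thm. 3.7]. We apply their idea to a moving equilibrium.

*Invariance Principles:* Describing an attractor as the union of the bounded entire solutions is classical [12], and it underlies the notion of steady state in [13]. Deducing uniform stability from limiting solutions goes back to Artstein [14]. The link between spectral richness and identifiability is due to Boyd and Sastry [15]. We prove the elementary versions that we need.

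*Article Contribution:* We prove both theorems of [1] with one argument in two steps.

1. For a small identifier gain, the DRE state is itself a Lyapunov matrix for the reference model after a transient. Hence the full system is bounded.
2. On a bounded entire solution, two monotone functions reduce the problem to a time-invariant system, where richness forces every error to vanish.

The error coordinates and the form of the Lyapunov functions come from [1], but none of its lemmas is used. Apart from the defining properties of the parameter projection, we rely only on textbook facts about LQR and differential equations.

Our hypotheses are those of [1], including three that its proof needs but its statements omit (Assumption 4). Under them, we also show that one fixed Riccati gain serves all positive definite initializations of the DRE, and all initializations if the state weight is positive definite. We do not recover the exponential rates in the intermediate lemmas of [1], which are not part of its theorems.

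Sections II and III recall the setting and the algorithm. Section IV states the results, and Section V proves them, with the proofs of three lemmas placed in the Appendix. Section VI gives counterexamples.

*Notation:* $\mathbf S_0^n$ and $\mathbf S_+^n$ are the symmetric positive semidefinite and positive definite matrices. Inequalities between symmetric matrices refer to the semidefinite order. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $B^\dagger$ for the pseudoinverse.

## II. Preliminaries and Problem Setup

### A. Linear Quadratic Regulation

Consider the plant

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

with $A$ unknown, $B$ known, and cost $\int_0^\infty(x^\top Qx+u^\top Ru)\,\mathrm dt$, where $Q\ge0$ and $R>0$. Set $S:=BR^{-1}B^\top$ and

$$\mathcal R(P,\hat A):=\hat A^\top P+P\hat A-PSP+Q. \tag{2}$$

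The next two facts are classical [16]. They hold when $(\hat A,B)$ is controllable and $(\sqrt Q,\hat A)$ is observable.

**(R1)** The equation $\mathcal R(P,\hat A)=0$ has a unique solution $\mathcal P(\hat A)\in\mathbf S_0^n$. It is positive definite, and $\hat A-S\mathcal P(\hat A)$ is Hurwitz. The latter property makes $\partial\mathcal R/\partial P$ invertible, so $\mathcal P$ is smooth by the implicit function theorem.

**(R2)** For constant $\hat A$ and $P(0)\ge0$, the solution of $\mathrm dP/\mathrm d\tau=\mathcal R(P,\hat A)$ exists for all $\tau\ge0$. It is the optimal cost matrix for horizon $\tau$ and terminal weight $P(0)$. By observability, $P(\tau)>0$ for $\tau>0$.

The optimal gain for (1) is $K^\star:=-R^{-1}B^\top P^\star$, where $P^\star:=\mathcal P(A)$. We also use the usual comparison principle, for any continuous $\hat A(t)$ and any $g>0$.

**(R3)** If $\dot P_1\le g\mathcal R(P_1,\hat A)$, $\dot P_2\ge g\mathcal R(P_2,\hat A)$, and $P_1(0)\le P_2(0)$, then $P_1(t)\le P_2(t)$ for $t\ge0$. The inequality is strict for $t>0$ if one of the differential inequalities is strict.

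Indeed, $X:=P_2-P_1$ satisfies $\dot X\ge M^\top X+XM$ with $M:=g\big(\hat A-\frac12S(P_1+P_2)\big)$. Thus $\Psi^\top X\Psi$ is nondecreasing when $\dot\Psi=-M\Psi$ and $\Psi(0)=I$, and it is increasing in the strict case. Taking $P_1=0$ shows that the DRE preserves $\mathbf S_0^n$, and that its solutions enter $\mathbf S_+^n$ immediately if $Q>0$.

### B. Robustly Stable On-Policy Data-Driven LQR

The controller receives a dither $d\in\mathbb R^m$ from an exosystem

$$\dot w=s(w),\qquad d=h(w),\qquad w\in\mathcal W, \tag{3}$$

where $s$ and $h$ are locally Lipschitz and $\mathcal W$ is nonempty, compact, and forward invariant. The problem posed in [1] is to asymptotically stabilize a compact set of closed-loop states on which the applied policy is $u=K^\star x+d$.

A compact set $\mathcal A$ is *stable* if solutions starting sufficiently near it remain in any prescribed neighborhood of it. It *attracts* a set $\mathcal K$ if the solutions from $\mathcal K$ are forward complete, are uniformly bounded, and converge uniformly to $\mathcal A$. It is *uniformly asymptotically stable* if it is stable and attracts a neighborhood of itself. It is *uniformly globally asymptotically stable* (UGAS) if it is stable and attracts every compact set.

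## III. Model Reference Adaptive Reinforcement Learning

Let $\mathcal M:=\{BK:K\in\mathbb R^{m\times n}\}$. The first three assumptions are those stated in [1].

**Assumption 1.** A closed convex set $\mathcal C$ containing $A$ in its interior is known. For each $\hat A\in\mathcal C$, the pair $(\hat A,B)$ is controllable and $(\sqrt Q,\hat A)$ is observable.

**Assumption 2.** A matrix $A_0\in\mathcal C$ with $A_0-A\in\mathcal M$ is known.

Define $\Theta:=\mathcal C\cap(A_0+\mathcal M)$.

**Assumption 3.** Every dither generated by (3) is stationary, with uncorrelated entries that are sufficiently rich of order $n+1$ [17]. Thus, for every $\tau\ge0$,

$$\lim_{T\to\infty}\frac1T\int_0^T d(t+\tau)d(t)^\top\mathrm dt=\operatorname{diag}_{j}\int_{\mathbb R}e^{i\omega\tau}\sigma_j(\mathrm d\omega), \tag{4}$$

where each $\sigma_j$ is a finite, positive, symmetric measure whose support has at least $n+1$ points.

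**Assumption 4.**

(a) $\Theta$ is compact.

(b) $Q+\mathcal P(\hat A)S\mathcal P(\hat A)>0$ for all $\hat A\in\Theta$.

(c) $B$ has full column rank.

**Remark 1.** Assumption 4 asks nothing beyond what the proof in [1] requires. Items (a) and (b) are invoked in the proof of [1, Lemma 3], and [1, Lemma 6] needs (c). Item (b) is automatic if $Q>0$. It is presented in [1] as a consequence of Assumption 1, but Section VI shows that it is not, and that the theorems fail without (b) or (c). Remark 2 discusses (a).

**Algorithm 1 (MR-ARL [1]).** With gains $\lambda,\gamma,\nu,g,\mu>0$, initial values $\hat A(0)\in\Theta$ and $\hat P(0)\in\mathbf S_0^n$, and $F:=\hat A-S\hat P$, the controller is

$$
\begin{aligned}
\dot\xi&=-\lambda\xi+x,\qquad \dot\zeta=-\lambda(x+\zeta)-Bu,\\
\dot{\hat A}&=\operatorname{Proj}\Big\{-\gamma BB^\dagger\frac{\epsilon\xi^\top}{1+\nu|\xi||\epsilon|}\Big\},\qquad \epsilon:=\hat A\xi-x-\zeta,\\
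\dot{\hat P}&=g\,\mathcal R(\hat P,\hat A),\\
\dot x_{\rm m}&=Fx_{\rm m}+Bd,\\
\dot{\hat K}_{\rm a}&=-\mu B^\top\hat P(x-x_{\rm m})x^\top+B^\dagger\dot{\hat A},\\
u&=(\hat K_{\rm a}-R^{-1}B^\top\hat P)x+d.
\end{aligned}\tag{5}
$$

Here $\operatorname{Proj}$ is the standard parameter projection, acting within the affine space $A_0+\mathcal M$. We use only its usual properties [18, Lemma E.1]. It is locally Lipschitz, it keeps $\hat A$ in $\Theta$, and for $Y\in\mathcal M$,

$$|\operatorname{Proj}\{Y\}|_F\le|Y|_F,\qquad \langle\hat A-A,\operatorname{Proj}\{Y\}\rangle\le\langle\hat A-A,Y\rangle. \tag{6}$$

The closed-loop state is $(\boldsymbol x_{\rm s},\hat P)$, where $\boldsymbol x_{\rm s}:=(w,x,\xi,\zeta,\hat A,x_{\rm m},\hat K_{\rm a})$. The *reduced-order system* has state $\boldsymbol x_{\rm s}$ and replaces the DRE with $\hat P=\mathcal P(\hat A)$. We refer to it as the case $g=\infty$.

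## IV. Main Result

The attractor is the steady state of the optimally controlled plant. Let $\mathcal A_{\rm s}$ be the set of states with

$$\hat A=A,\qquad \hat K_{\rm a}=0,\qquad x_{\rm m}=x,\qquad \zeta=A\xi-x,$$

for which $(w,x,\xi)$ lies on a solution, defined and bounded on all of $\mathbb R$, of

$$\dot w=s(w),\quad w\in\mathcal W,\qquad \dot x=(A+BK^\star)x+Bh(w),\qquad \dot\xi=-\lambda\xi+x. \tag{7}$$

Set $\mathcal A:=\mathcal A_{\rm s}\times\{P^\star\}$. On these sets, $\epsilon=0$ and $u=K^\star x+d$.

### A. Stability Result for the Reduced-Order System

**Theorem 1.** *Let Assumptions 1–4 hold. There is $\gamma^\star>0$, depending only on $\Theta,B,Q,R,\nu$, such that for every $\gamma\in(0,\gamma^\star]$ the set $\mathcal A_{\rm s}$ is nonempty, compact, and UGAS for the reduced-order system.*

This is [1, Thm. 1]. The attractor there is the $\omega$-limit set of a large compact set. It equals $\mathcal A_{\rm s}$, because $\mathcal A_{\rm s}$ is invariant and attracts every compact set.

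### B. Stability Result for MR-ARL

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\gamma\in(0,\gamma^\star]$, with the $\gamma^\star$ constructed for Theorem 1. The closed loop (1), (3), (5) has the following properties.*

1. *For every compact set $\mathcal K$ of initial conditions, there is $g^\star>0$ such that, for all $g\ge g^\star$, the set $\mathcal A$ is uniformly asymptotically stable and attracts $\mathcal K$.*
2. *If $\hat P>0$ on $\mathcal K$, one can take $g^\star=\gamma/\gamma^\star$.*
3. *If $Q>0$, then $\mathcal A$ is UGAS for every $g\ge\gamma/\gamma^\star$.*

Item 1 is the main theorem of [1]. Items 2 and 3 are by-products of the proof.

## V. Algorithm Analysis

We treat all $g\in(0,\infty]$ together. Let $\mathcal X$ be the set of closed-loop states with $\hat P>0$, which is the whole state space when $g=\infty$.

Write $\Pi:=\mathcal P(\hat A)$. By (R1) and Assumption 4(a),(b), there are $a,b>0$ such that, for all $\hat A\in\Theta$ and all velocities $\dot{\hat A}$,

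$$Q+\Pi S\Pi\ge a\Pi,\qquad \pm\dot\Pi\le b|\dot{\hat A}|_F\,\Pi. \tag{8}$$

### A. Error Dynamics

Define

$$\tilde A:=\hat A-A,\qquad \tilde\epsilon:=A\xi-x-\zeta,\qquad e:=x-x_{\rm m},\qquad \tilde K:=\hat K_{\rm a}-B^\dagger\tilde A.$$

Assumption 2 gives $BB^\dagger\tilde A=\tilde A$. Substitution in (1) and (5) then yields

$$\dot{\tilde\epsilon}=-\lambda\tilde\epsilon,\qquad \epsilon=\tilde A\xi+\tilde\epsilon,\qquad \dot e=Fe+B\tilde Kx,\qquad \dot{\tilde K}=-\mu B^\top\hat Pex^\top. \tag{9}$$

From (6),

$$|\dot{\hat A}|_F\le\frac\gamma\nu,\qquad \frac{\mathrm d}{\mathrm dt}|\tilde A|_F^2\le-2\gamma\,\frac{\epsilon^\top(\epsilon-\tilde\epsilon)}{1+\nu|\xi||\epsilon|}. \tag{10}$$

We build the Lyapunov functions from $\hat P$ itself:

$$V:=e^\top\hat Pe+\mu^{-1}|\tilde K|_F^2,\qquad V_{\rm m}:=x_{\rm m}^\top\hat Px_{\rm m}.$$

With $N:=\dot{\hat P}+F^\top\hat P+\hat PF$, the cross terms in $\dot V$ cancel and

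$$\dot V=e^\top Ne,\qquad \dot V_{\rm m}=x_{\rm m}^\top Nx_{\rm m}+2x_{\rm m}^\top\hat PBd. \tag{11}$$

Since $F^\top\hat P+\hat PF=\mathcal R(\hat P,\hat A)-Q-\hat PS\hat P$, we have

$$N=\begin{cases}(g+1)\mathcal R(\hat P,\hat A)-Q-\hat PS\hat P,&g<\infty,\\ \dot\Pi-Q-\Pi S\Pi,&g=\infty.\end{cases} \tag{12}$$

### B. Global Boundedness of Solutions

By (12), $N$ is negative once $\hat P$ is close enough to $\Pi$. The next lemma controls their distance with one scalar.

**Lemma 1.** *Let $g<\infty$, and consider a solution along which $|\dot{\hat A}|_F\le r$. Let*

$$\dot\kappa=\kappa\big(ag(1-\kappa)-br\big),\qquad \kappa(0)\in(0,1]. \tag{13}$$

*If $\kappa\Pi\le\hat P\le\kappa^{-1}\Pi$ at $t=0$, then these inequalities hold for as long as the solution exists.*

To fix $\gamma^\star$, note that $\mathcal R(\Pi,\hat A)=0$ and that $\Pi$ ranges over a compact subset of $\mathbf S_+^n$. Hence there is $L>0$ such that, for all $\hat A\in\Theta$ and $\delta\in[0,\frac14]$,

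$$(1-2\delta)\Pi\le P\le(1+4\delta)\Pi\ \Longrightarrow\ \mathcal R(P,\hat A)\le L\delta\Pi,\quad \Pi S\Pi-PSP\le L\delta\Pi. \tag{14}$$

Set

$$\gamma^\star:=\frac{a\nu}{6b}\min\Big\{1,\frac aL\Big\}.$$

**Proposition 1.** *Let $0<\gamma\le\gamma^\star\min\{1,g\}$. The solutions from any compact set $\mathcal K\subset\mathcal X$ are forward complete and remain in a common compact subset of $\mathcal X$.*

*Proof.* All constants below are uniform over $\mathcal K$, and all estimates hold on the maximal interval of existence. We first show that $\hat P$ stays in a compact subset of $\mathbf S_+^n$ and that, for some $T\ge0$,

$$N\le-\tfrac a4\hat P\qquad\text{for } t\ge T. \tag{15}$$

If $g=\infty$, then (8), (10), and (12) give $N\le(b\gamma/\nu-a)\Pi$, so (15) holds with $T=0$.

If $g<\infty$, put $\delta:=b\gamma/(a\nu g)$. The bound on $\gamma$ gives $\delta\le\frac16$ and $(g+2)L\delta\le\frac a2$. Apply Lemma 1 with $r=\gamma/\nu$ and with $\kappa(0)$ small enough for all of $\mathcal K$. Equation (13) reads $\dot\kappa=ag\kappa(1-\delta-\kappa)$, so $\kappa$ is bounded away from zero and tends to $1-\delta$. This confines $\hat P$ to a compact subset of $\mathbf S_+^n$.

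After some time $T$ we have $\kappa\ge1-2\delta$, and hence $\kappa^{-1}\le1+4\delta\le2$. Then (8), (12), and (14) give

$$N\le\big((g+2)L\delta-a\big)\Pi\le-\tfrac a2\Pi\le-\tfrac a4\hat P,$$

which proves (15).

On $[0,T]$, (12) gives $N\le C\hat P$ for some $C>0$. Also, $2x_{\rm m}^\top\hat PBd\le\frac a8V_{\rm m}+C'$ for some $C'$. Therefore, by (11),

$$
\begin{aligned}
\dot V&\le CV,&\dot V_{\rm m}&\le(C+\tfrac a8)V_{\rm m}+C'&&\text{for }t<T,\\
\dot V&\le0,&\dot V_{\rm m}&\le-\tfrac a8V_{\rm m}+C'&&\text{for }t\ge T.
\end{aligned}
$$

Thus $e$, $\tilde K$, and $x_{\rm m}$ are bounded, and so are $x$ and $\hat K_{\rm a}$. The stable filter $\xi$ and the signal $\zeta=A\xi-x-\tilde\epsilon$ are then bounded too. Finally, $w$ and $\hat A$ lie in compact sets. Forward completeness follows. ∎

### C. Convergence to the Optimal Policy

Throughout this subsection, $0<\gamma\le\gamma^\star\min\{1,g\}$. Call a solution *entire* if it is defined on $\mathbb R$ and takes values in a compact subset of $\mathcal X$. Let $\mathcal E$ be the set of points on entire solutions.

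The next lemma is a standard consequence of the precompactness in Proposition 1.

**Lemma 2.**

*(a) Let a continuous function $U$ be nonincreasing along an entire solution $\phi$. Then there is an entire solution $\psi$, with values in the closure of $\phi(\mathbb R)$, along which $U\equiv\sup_tU(\phi(t))$.*

*(b) If $\mathcal E$ lies in a compact subset of $\mathcal X$, then $\mathcal E$ is nonempty, compact, and stable, and it attracts every compact subset of $\mathcal X$.*

Richness of the dither enters only through the following statement on time-invariant systems.

**Lemma 3.** *Let $F$ be constant and Hurwitz, with $(F,B)$ controllable. Let $(w,y)$ be a bounded solution on $\mathbb R$ of (3) and $\dot y=Fy+Bd$. If $Hy\equiv0$ for a constant matrix $H$, then $H=0$.*

**Proposition 2.** *Along every entire solution, $\tilde\epsilon=0$, $\hat A=A$, $\hat P=P^\star$, $e=0$, and $\hat K_{\rm a}=0$.*

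*Proof.* Let $\phi$ be entire. Since $\dot{\tilde\epsilon}=-\lambda\tilde\epsilon$ and $\tilde\epsilon$ is bounded on $\mathbb R$, we have $\tilde\epsilon\equiv0$. Hence $\epsilon=\tilde A\xi$.

*Step 1: the claim holds if $\epsilon\equiv0$ along $\phi$.* In this case $\hat A$ is constant by (5) and (6). We also have $\hat P\equiv\Pi$. This is the definition for $g=\infty$. For $g<\infty$, Lemma 1 applies with $r=0$ and the same $\kappa(0)$ from every initial time $t_0$, giving

$$\kappa(t-t_0)\Pi\le\hat P(t)\le\kappa(t-t_0)^{-1}\Pi.$$

Letting $t_0\to-\infty$ gives $\hat P(t)=\Pi$, because $\kappa$ tends to $1$.

Thus $F$ is constant and Hurwitz, and $(F,B)$ is controllable because $(\hat A,B)$ is. Moreover, $\dot V\le-a\,e^\top\Pi e$ by (8), (11), and (12).

Apply Lemma 2(a) with $U=V$. The resulting solution $\psi$ has the same $\hat A$ and $\hat P$, has $\epsilon\equiv0$, and keeps $V$ constant. Hence $e\equiv0$ along $\psi$. By (9), $\tilde K$ is then constant, and

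$$B\tilde Kx\equiv0,\qquad \tilde Ax=\tilde A(\dot\xi+\lambda\xi)=\dot\epsilon+\lambda\epsilon\equiv0.$$

Since $x=x_{\rm m}$ solves $\dot x=Fx+Bd$, Lemma 3 gives $\tilde A=0$ and $B\tilde K=0$. Assumption 4(c) gives $\tilde K=0$, so $V=0$ along $\psi$.

This value is the supremum of $V$ along $\phi$. Therefore $e$ and $\tilde K$ vanish along $\phi$ too. As $\tilde A=0$, it follows that $\hat P=P^\star$ and $\hat K_{\rm a}=0$.

*Step 2: $\epsilon\equiv0$ along every entire solution $\phi$.* By (10), $|\tilde A|_F^2$ is nonincreasing along entire solutions, and it is constant only if $\epsilon\equiv0$. Apply Lemma 2(a) with $U=|\tilde A|_F^2$. The resulting solution has $\epsilon\equiv0$, so it has $\tilde A=0$ by Step 1. Hence the supremum of $|\tilde A|_F^2$ along $\phi$ is zero, and $\epsilon=\tilde A\xi\equiv0$. ∎

### D. Proof of the Main Results

Let $0<\gamma\le\gamma^\star\min\{1,g\}$. By Proposition 2, every entire solution satisfies (7) and the identities defining the attractor. Conversely, substitution shows that every solution of (7) that is bounded on $\mathbb R$, completed by those identities, is entire. Hence $\mathcal E=\mathcal A_{\rm s}$ for $g=\infty$, and $\mathcal E=\mathcal A$ for $g<\infty$.

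The $(x,\xi)$-subsystem of (7) is Hurwitz with a uniformly bounded input. Its bounded solutions on $\mathbb R$ therefore share a common bound, and Lemma 2(b) applies:

$$\mathcal E\text{ is nonempty, compact, and stable, and attracts every compact subset of }\mathcal X. \tag{16}$$

*1) Proof of Theorem 1:* This is (16) for $g=\infty$. ∎

*2) Proof of Theorem 2:* The set $\mathcal X$ is an open neighborhood of $\mathcal A$ in the state space, so (16) proves item 2. For the other items, it suffices to show that the solutions from $\mathcal K$ exist up to a common time at which $\hat P>0$. Their endpoints then form a compact subset of $\mathcal X$, to which (16) applies.

For item 3, the solutions from a compact set exist on a common interval $[0,t_0]$ with $t_0>0$. Since $Q>0$, (R3) gives $\hat P(t_0)>0$.

For item 1, use the time $\tau=gt$ and put $\eta=1/g$. The closed loop becomes

$$\frac{\mathrm d\hat P}{\mathrm d\tau}=\mathcal R(\hat P,\hat A),\qquad \frac{\mathrm d\boldsymbol x_{\rm s}}{\mathrm d\tau}=\eta f(\boldsymbol x_{\rm s},\hat P),$$

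where $f$ is locally Lipschitz and independent of $g$. For $\eta=0$, (R2) shows that every solution from $\mathcal K$ exists on $[0,1]$ and ends with $\hat P>0$. By continuous dependence on $\eta$ and compactness of $\mathcal K$, the same holds for all $\eta\le1/g^\star$, for some $g^\star\ge1$. ∎

**Remark 2.** Without Assumption 4(a), item 1 still holds with $\gamma^\star$ depending on $\mathcal K$. Indeed, for $\gamma\le1$, (9) and (10) show that $|\tilde A|_F^2+|\tilde\epsilon|^2/(4\lambda)$ is nonincreasing. The proof then applies on a sublevel set, of positive level, that contains $\mathcal K$, since $\hat A$ is bounded there. A threshold independent of $\mathcal K$ for unbounded $\Theta$ is established neither here nor by the proof in [1].

## VI. Examples: The Role of Assumption 4

### A. Example 1: Singular Stage Cost

Let $n=3$, $m=1$, and

$$A=\begin{bmatrix}0&1&0\\-1&0&1\\0&-1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\0\end{bmatrix},\qquad Q=BB^\top,\qquad R=1.$$

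Take $A_0=A$ and let $\mathcal C$ be a small closed ball around $A$. Let (3) be a pair of harmonic oscillators, restricted to one periodic orbit, that generates

$$d(t)=\cos t-3\sin t-4\cos2t-3\sin2t.$$

This dither has $n+1=4$ spectral lines, so Assumptions 1–3 and 4(a),(c) hold. However, $P^\star=I$, and $Q+P^\star SP^\star=2BB^\top$ is singular.

Set $\hat A=A$, $\hat P=I$, $\hat K_{\rm a}=[\,1\ \ 0\ \ 3\,]$, and

$$x=\begin{bmatrix}-3\sin2t\\-\cos t-2\cos2t\\\sin t+\sin2t\end{bmatrix},\qquad e=\begin{bmatrix}0\\-3\sin t\\-3\cos t\end{bmatrix}.$$

Let $x_{\rm m}=x-e$, let $\xi$ be the periodic response of its filter, and let $\zeta=A\xi-x$. Then $\hat K_{\rm a}x=3\sin t$. With $F=A-BB^\top$, substitution gives

$$\dot x=Fx+B\hat K_{\rm a}x+Bd,\qquad \dot e=Fe+B\hat K_{\rm a}x,\qquad B^\top\hat Pe=0,\qquad \epsilon=0.$$

This is a periodic closed-loop solution for every choice of gains, including $g=\infty$, and it has $\hat K_{\rm a}\ne0$. Both theorems therefore fail if Assumption 4(b) is omitted.

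### B. Example 2: Redundant Inputs

By (5), $(I-B^\dagger B)\hat K_{\rm a}$ is constant along every solution. If $B$ has a nontrivial kernel, this constant can be nonzero. Then $\hat K_{\rm a}$ does not tend to zero, so Assumption 4(c) cannot be omitted either.

## VII. Conclusions

We have proved the stability theorems for MR-ARL under the hypotheses on which their original proof relies. A scalar Riccati bound gives boundedness of the full closed loop, and two applications of the invariance principle give the attractor. The proof also shows that a large Riccati gain is needed only to move a singular initial matrix $\hat P(0)$ into the positive definite cone. When $Q>0$ this happens immediately, and stability is global.

## VIII. Appendix

### A. Proofs

*Proof of Lemma 1.* Since $\hat A^\top\Pi+\Pi\hat A=\Pi S\Pi-Q$, every scalar $k$ satisfies

$$\mathcal R(k\Pi,\hat A)=(1-k)(Q+k\Pi S\Pi).$$

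The solution of (13) stays in $(0,1]$. Thus (8) gives $Q+\kappa\Pi S\Pi\ge a\kappa\Pi$ and $Q+\kappa^{-1}\Pi S\Pi\ge a\Pi$. Using $\pm\dot\Pi\le br\Pi$, we obtain

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}(\kappa\Pi)&\le(\dot\kappa+br\kappa)\Pi=ag\kappa(1-\kappa)\Pi\le g\mathcal R(\kappa\Pi,\hat A),\\
\frac{\mathrm d}{\mathrm dt}(\kappa^{-1}\Pi)&\ge-\kappa^{-2}(\dot\kappa+br\kappa)\Pi=ag(1-\kappa^{-1})\Pi\ge g\mathcal R(\kappa^{-1}\Pi,\hat A).
\end{aligned}
$$

Both bounds follow from (R3). ∎

*Proof of Lemma 2.* Suppose that solutions $\phi_k$ are defined on $[-t_k,\infty)$, with $t_k\to\infty$, and take values in a common compact subset of $\mathcal X$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to an entire solution.

For (a), apply this to $\phi_k(t):=\phi(t-k)$. By monotonicity, $U(\phi(t-k))$ tends to $\sup U\circ\phi$ for every $t$.

For (b), applying it to entire solutions shows that $\mathcal E$ is closed, hence compact. Next, take solutions $\varphi_k$ from a compact set $\mathcal K\subset\mathcal X$ and times $t_k\to\infty$. By Proposition 1, the observation applies to $\varphi_k(t_k+\cdot)$, so a subsequence of $\varphi_k(t_k)$ converges to a point of $\mathcal E$. Hence $\mathcal E$ is nonempty and attracts $\mathcal K$.

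For stability, fix $\rho>0$ and a compact neighborhood of $\mathcal E$ in $\mathcal X$. All solutions from this neighborhood are within $\rho$ of $\mathcal E$ after some time $T$. Since $\mathcal E$ is compact and forward invariant, continuous dependence gives the same bound on $[0,T]$ for solutions starting close enough to $\mathcal E$. ∎

*Proof of Lemma 3.* Let $c^\top$ be a row of $H$, and let $B_j$ be the columns of $B$. Since $y$ is bounded on $\mathbb R$,

$$0=c^\top y(t)=\int_0^\infty c^\top e^{F\tau}B\,d(t-\tau)\,\mathrm d\tau.$$

Square this identity and average over $t\in[0,T]$. The kernel is integrable and $d$ is bounded, so dominated convergence and (4) give, as $T\to\infty$,

$$0=\sum_{j=1}^m\int_{\mathbb R}\big|c^\top(i\omega I-F)^{-1}B_j\big|^2\,\sigma_j(\mathrm d\omega).$$

Each rational function $c^\top(i\omega I-F)^{-1}B_j$ therefore vanishes on the support of $\sigma_j$. Its numerator has degree at most $n-1$, so it vanishes identically. Thus $c^\top F^kB=0$ for all $k\ge0$, and controllability gives $c=0$. ∎
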